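# Dimensionality Dependent Margin Bounds without Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds measure the margins of a linear classifier against a norm. Jin and Wang showed that such bounds improve in finite dimension, and that under an extra condition they almost recover the VC bound. We ask what the dimension and the training margins imply when no norm is given. We prove that the logarithm in the VC bound can be replaced by the number of intervals of the form [a, 2a] needed to cover most training margins. The bound holds for all distributions and all linear classifiers. It is invariant under linear changes of coordinates, and the training error enters with coefficient one. We also prove a matching lower bound for every margin histogram that occupies at most as many dyadic intervals as there are dimensions. The worst-case error of a consistent classifier ranges from d/n to (d/n) ln(n/d), and the shape of the histogram determines where it lies. The main tool is a packing lemma for halfspaces that does not depend on the number of points.

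## 1 Introduction

There are two classical ways to bound the error of a linear classifier in $\mathbb R^d$ trained on $n$ examples. The first uses the dimension. The VC bound [2, 3] gives error $O((d/n)\ln(n/d))$ for every consistent classifier, and the logarithm is needed in the worst case, even for halfspaces [4]. The second uses the margins, divided by the norms of the weight vector and the data [5, 6]. Its optimal dimensionality independent form is due to Grønlund, Kamma and Larsen [7] and Larsen and Schalburg [8].

Herbrich and Graepel [9] and Jin and Wang [1] used both kinds of information. The bound of [1] improves the PAC-Bayes margin bound in every finite dimension. It also nearly implies the VC bound, provided that few examples lie very close to the decision boundary. Its authors proposed it as a unification of the two theories, and asked whether its multiplicative factor can be removed.

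Behind this proposal lies a more basic question. Suppose we are told $d$ and the numbers $y_i\langle\mathbf w,\mathbf x_i\rangle$, and nothing else. How large can the error of $\mathbf w$ be? One might expect these numbers to add nothing to their signs, since rescaling $\mathbf w$ makes them as large as we like.

We show that they determine the logarithmic factor of the VC bound. Call an interval $[a,2a]$ with $a>0$ an *octave*. If $\mathbf w$ is consistent and $k$ octaves contain all but $2^kd$ of its training margins, then its error is $O(dk/n)$. The octaves may be arbitrarily far apart, and nothing is assumed about unseen margins. The result extends to classifiers with training errors. It is optimal for each dyadic histogram separately, under a mild restriction on the number of occupied bins.

The logarithm had previously been removed for particular algorithms, notably SVM [10, 11], and under conditions on the distribution or the class [12, 13]. Our bound applies to any classifier and is computed from its training margins. The spread of the margins has been used as a training criterion in [14, 15]. To our knowledge, its optimal role in a generalization bound was not known.

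Section 2 recalls earlier bounds and the tools we need. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. Complete proofs follow the conclusion.

## 2 Background

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ and let $\mathcal S$ be a sample of $n$ independent examples. Write $\mathbf z=y\mathbf x$. The *margin* of $\mathbf w\in\mathbb R^d$ on an example is $\langle\mathbf w,\mathbf z\rangle$, with no normalization. We put
$$er_{\mathcal D}(\mathbf w)=P_{\mathcal D}(\langle\mathbf w,\mathbf z\rangle\le0),\qquad er_{\mathcal S}(\mathbf w)=P_{\mathcal S}(\langle\mathbf w,\mathbf z\rangle\le0).$$
The letters $C,c$ denote positive universal constants, which may change from line to line. Throughout, $\delta\in(0,1)$ and $[N]=\{1,\dots,N\}$. Probability measures are completed, so that events involving a quantifier over $\mathbf w$ are measurable.

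The sharp form of the VC bound is the following.

**Theorem 2.1** ([3]; see also [4]). *Let $n\ge d$. With probability $1-\delta$, every $\mathbf w$ satisfies, with $\tau=er_{\mathcal S}(\mathbf w)$,*
$$er_{\mathcal D}(\mathbf w)\le\tau+C\sqrt{\frac{\tau\,(d\ln\frac e\tau+\ln\frac1\delta)}n}+C\,\frac{d\ln\frac{en}d+\ln\frac1\delta}n .$$

The bound of Jin and Wang concerns the stochastic classifier $Q$ whose weight vector is drawn from $\mathcal N(\mu\mathbf w,I)$. Below, $kl$ is the Bernoulli KL divergence.

**Theorem 2.2** ([1]). *With probability $1-\delta$, for all $\mu>0$ and all unit vectors $\mathbf w$,*
$$kl\big(er_{\mathcal S}(Q)\,\|\,er_{\mathcal D}(Q)\big)\le\frac{\frac d2\ln(1+\frac{\mu^2}d)+\ln\frac{n+1}\delta}n .$$
*Moreover $er_{\mathcal D}(\mathbf w)\le2\,er_{\mathcal D}(Q)$.*

Besides the inequalities of Chernoff and Hoeffding and Sauer's lemma, we use these facts.

**(F1)** A family of subsets of a finite set $T$ with VC dimension at most $V$, in which any two members differ in at least $\epsilon|T|$ elements, $0<\epsilon\le1$, has at most $e(V+1)(2e/\epsilon)^V$ members [18].

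**(F2)** Let $(X_s)$ be indexed by a finite metric space with metric $\rho$, diameter $D$ and covering numbers $N(\epsilon)$. Suppose $P(|X_s-X_t|>u\rho(s,t))\le2e^{-u^2/4}$ for all $s,t$ and $u>0$. Then with probability at least $1-2e^{-u}$ [19, Theorem 8.1.6],
$$\max_{s,t}|X_s-X_t|\le C\int_0^D\sqrt{\ln N(\epsilon)}\,d\epsilon+CD\sqrt u .$$

**(F3)** If $X$ is binomial with mean $\lambda$ and success probability at most $1/2$, and $0<\epsilon\le1/2$ satisfies $\epsilon^2\lambda\ge3$, then $P(X\le(1-\epsilon)\lambda)\ge e^{-9\epsilon^2\lambda}$ [20]. Every binomial variable satisfies $P(X\ge\lfloor EX\rfloor)\ge1/2$ [21].

**(F4)** For distinct coordinates $X,X'$ of a multinomial vector, the events $X\le t$ and $X'\le t$ are negatively correlated [22].

**(F5)** If $\mathbf u$ is uniform on a convex body, then $t\mapsto P(\langle\mathbf u,\mathbf z\rangle>t)$ is log-concave [23].

## 3 Theoretical Results

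For an integer $r\ge0$, define the *octave number* of $\mathbf w$ on $\mathcal S$ by
$$\kappa_r(\mathbf w)=\min\big\{k\ge1:\ \text{some } k \text{ octaves contain all but at most } 2^k(d+r)\text{ training margins of }\mathbf w\big\}.$$
Our main result is the following.

**Theorem 3.1.** *Fix an integer $r\ge0$. For every $\mathcal D$, with probability $1-\delta$, every $\mathbf w\in\mathbb R^d$ with at most $r$ training errors satisfies*
$$er_{\mathcal D}(\mathbf w)\le er_{\mathcal S}(\mathbf w)+C\,\frac{\sqrt{r\Lambda}+\Lambda}{n},\qquad\Lambda=d\,\kappa_r(\mathbf w)+\ln\frac1\delta. \tag{1}$$

To make the bound uniform in $r$, apply it to $r=2^j-1$ with confidence parameter $\delta/((j+1)(j+2))$, for $j\ge0$. One can then take $r$ to be the actual number of training errors, at the price of adding $\ln\ln(r+3)$ to $\Lambda$.

The theorem contains the VC bound, with no condition on the distribution near the boundary. It also gives a bound in terms of the ratio of the extreme margins.

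**Corollary 3.2.** *(a) If $d+r\le n$, then (1) holds with $\Lambda=d\ln\frac{2n}{d+r}+\ln\frac1\delta$.*

*(b) With probability $1-\delta$, every $\mathbf w$ without training errors satisfies*
$$er_{\mathcal D}(\mathbf w)\le\frac Cn\left(d\ln\frac{2\max_i\langle\mathbf w,\mathbf z_i\rangle}{\min_i\langle\mathbf w,\mathbf z_i\rangle}+\ln\frac1\delta\right).$$

If $\mathbf w$ has normalized margin $\gamma$ with respect to any norm and its dual, the ratio of its extreme margins is at most $1/\gamma$. So (b) holds for all norms at once, including norms chosen after seeing the data. Theorem 3.1 says more, because empty octaves cost nothing.

We next show that the octave number is the right quantity for each histogram. A *dyadic octave* is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$.

**Theorem 3.3.** *Let $d\ge3$ and $d+r<n$. Let $\nu$ be a probability distribution on $(0,\infty)$, and let $k\ge1$ be the least integer such that some $k$ dyadic octaves carry all but at most $2^k(d+r)/n$ of its mass. Suppose that at most $2^{(k-1)/2}d$ dyadic octaves have positive mass. Then there are a distribution $\mathcal D$ and a finite set $\mathcal W\subset\mathbb R^d$ with the following properties.*

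*(a) For every dyadic octave $O$,*
$$P_{\mathcal D}\big(\forall\mathbf w\in\mathcal W:\langle\mathbf w,\mathbf z\rangle\in O\big)\ge\tfrac12\nu(O),\qquad P_{\mathcal D}\big(\exists\mathbf w\in\mathcal W:\langle\mathbf w,\mathbf z\rangle\in O\big)\le2\nu(O).$$

*(b) With probability at least $c$, some $\mathbf w\in\mathcal W$ has at most $r$ training errors and satisfies*
$$er_{\mathcal D}(\mathbf w)\ge er_{\mathcal S}(\mathbf w)+c\,\frac{\sqrt{rdk}+dk}n .$$

By (a), however $\mathbf w\in\mathcal W$ is selected, its number of training margins in $O$ lies between two binomial variables with means within a factor two of $n\nu(O)$. Markov's inequality then shows that, outside an event of probability $c/2$, the classifier in (b) has $\kappa_r(\mathbf w)\le k+C$. The two theorems therefore match at constant confidence. The restriction on $\nu$ holds whenever it occupies at most $d$ dyadic octaves.

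Theorem 3.1 also has a consequence that involves no labels.

**Corollary 3.4.** *For every distribution of $\mathbf x\in\mathbb R^d$, with probability $1-\delta$, for all $\mathbf w$ and all $\epsilon\in(0,1]$,*
$$P_{\mathbf x}\Big(|\langle\mathbf w,\mathbf x\rangle|>(1+\epsilon)\max_{i\le n}|\langle\mathbf w,\mathbf x_i\rangle|\Big)\le C\,\frac{d\ln\frac2\epsilon+\ln\frac1\delta}n .$$

Inclusions of floating bodies in random polytopes were proved in [16] and, without moment assumptions, in [17]. Such an inclusion compares the sample maximum with a convex minorant of the quantile function. Corollary 3.4 compares it with the quantile itself.

The proof of Theorem 3.1 has two parts. First, take any family of vectors whose margins are bounded, apart from a few exceptions that depend on the vector. We show that a $C^{-d}$ fraction of the family has a common approximation. The boundedness condition is not convex, so we replace it by a random polytope. Second, the approximation lets us discard the examples in the top octave and repeat on the rest. Each occupied octave then costs $O(d)$, regardless of where it lies.

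The sampling step follows Clarkson and Shor [24], and leave-one-out volume ratios were used in [25]. The repeated localization resembles margin based active learning [26], and the set it produces is an approximate version of the containers of [27]. The lower bound uses the familiar coupon collector argument [28, 7], on Cantor sets adapted to $\nu$.

### 3.1 Using a Norm When One Is Available

A Euclidean norm can still help, because it lets us pay for all large margins together. Let $\kappa_{r,\gamma}(\mathbf w)$ be the least $k\ge1$ such that the union of $(\gamma,\infty)$ and some $k$ octaves contains all but at most $2^k(d+r)$ training margins.

**Theorem 3.5.** *Suppose $\|\mathbf x\|\le1$ almost surely and $d+r\le n$. With probability $1-\delta$, for all $\gamma\in(0,1]$ and all unit vectors $\mathbf w$ with at most $r$ training errors, (1) holds with*
$$\Lambda=d\,\kappa_{r,\gamma}(\mathbf w)+d\ln\Big(1+\frac{1}{d\gamma^2}\ln\frac{4n}{d+r}\Big)+\ln\frac1\delta .$$

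If at most $r$ margins are at most $\gamma$, then $\kappa_{r,\gamma}=1$. We obtain the complexity term of Theorem 2.2, up to constants and an additive $d$, for the deterministic classifier and with no factor in front of its training error. For $d$ much larger than $\gamma^{-2}\ln n$, the bound of [8] remains better.

## 4 Examples

Table 1 evaluates the octave number for consistent classifiers. Here $\alpha=n/d$ is large and $g$ is standard normal. The last column is $k/\alpha$, where $k$ is the first integer at which the middle column is at most $2^k/\alpha$.

**Table 1: Worst-case error for several margin histograms**

| Law of the margins | Mass outside the best $k$ dyadic octaves | Order of the worst-case error |
|---|---|---|
| two dyadic octaves, at any distance | $0$ for $k\ge2$ | $1/\alpha$ |
| $1+\lvert g\rvert$ | $\exp(-\Theta(4^k))$ | $(\ln\ln\alpha)/\alpha$ |
| $e^g$ | $\exp(-\Theta(k^2))$ | $\sqrt{\ln\alpha}/\alpha$ |
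| uniform on $(0,1)$ | $2^{-k}$ | $(\ln\alpha)/\alpha$ |

In the last three rows, Theorem 3.3 applies after removing tails of total mass $n^{-2}$, which a sample is unlikely to see. The VC bound gives $(\ln\alpha)/\alpha$ in every row. In the first row, the normalized minimum margin can be arbitrarily small in every norm, and the logarithm disappears nevertheless.

## 5 Conclusion

In finite dimension, the margins of a linear classifier carry information about its error even without a norm. What matters is how many scales they occupy. We have determined this dependence up to constants for each dyadic histogram covered by Theorem 3.3.

The gain over the VC bound is at most logarithmic, and the lower bound shows that no more can be extracted from such a histogram. We have not optimized the constants. It remains open whether Theorem 3.1 can be improved for particular histograms that are spread thinly over very many octaves.

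## Proofs

In Lemmas A.1–A.3, the vectors $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^d$ are arbitrary. For $R>0$ and $G\subseteq[N]$, let
$$K_G=\{\mathbf u:\ \|\mathbf u\|\le R,\ |\langle\mathbf u,\mathbf z_i\rangle|\le1\text{ for all }i\in G\}.$$
This is a symmetric convex body. For $\mathbf u$ uniform on $K_G$, put $F_{G,i}(t)=P(|\langle\mathbf u,\mathbf z_i\rangle|>t)$ and $q_G(i)=F_{G,i}(1)$. Note that $q_G(i)<1$.

**Lemma A.1.** *For $t\ge1$ we have $F_{G,i}(t)\le q_G(i)^t$. Moreover $\sum_{i\in G}q_{G\setminus\{i\}}(i)\le d$.*

*Proof.* The first claim is trivial if $\mathbf z_i=0$. Otherwise, by symmetry and (F5), $F_{G,i}$ is log-concave on $[0,\infty)$ with $F_{G,i}(0)=1$, which gives the claim.

For the second claim, let $t>1$ and $q_i=q_{G\setminus\{i\}}(i)$. The sets
$$K_{G\setminus\{i\}}\cap\{1<|\langle\mathbf u,\mathbf z_i\rangle|\le t\},\qquad i\in G,$$
are disjoint subsets of $tK_G\setminus K_G$. By the first claim, the $i$th has volume at least $\frac{q_i-q_i^t}{1-q_i}\operatorname{vol}K_G$. Hence
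$$\sum_{i\in G}\frac{q_i-q_i^t}{1-q_i}\le t^d-1 .$$
Divide by $t-1$ and let $t\downarrow1$. This gives $\sum_i q_i\ln(1/q_i)/(1-q_i)\le d$, with terms $q_i=0$ omitted. Now use $\ln(1/q)\ge1-q$. □

**Lemma A.2.** *Let $I\subseteq[N]$, $p,\Delta>0$ and $0<\eta\le1$. Consider a finite indexed family of vectors $\mathbf w$, each satisfying $|\langle\mathbf w,\mathbf z_i\rangle|\le1$ for all but at most $p$ indices $i\in I$. There are $\mathbf v\in\mathbb R^d$ and $B\subseteq I$ with $|B|\le18p^2/\Delta$ such that at least a fraction $(\eta/33)^d$ of the family satisfies*
$$|\langle\mathbf w-\mathbf v,\mathbf z_i\rangle|\le\eta\quad\text{for all but at most }\Delta\text{ indices }i\in I\setminus B. \tag{2}$$

*Proof.* Take $R$ larger than the norm of every member. Form $G$ by including each element of $I$ independently with probability $\rho=d/(d+p)$.

Fix a member $\mathbf w$ and let $J=\{i\in I:|\langle\mathbf w,\mathbf z_i\rangle|\le1\}$. The event $G\subseteq J$ has probability at least $(1-\rho)^p\ge e^{-d}$, and it implies $\mathbf w\in K_G$. Conditionally on it, $G$ includes each element of $J$ independently with probability $\rho$. Since $q_G(i)=0$ for $i\in G$, Lemma A.1 gives, under this conditioning,
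$$E\sum_{i\in J}q_G(i)=(1-\rho)\sum_{i\in J}E\,q_{G\setminus\{i\}}(i)=\frac{1-\rho}\rho\,E\sum_{i\in G}q_{G\setminus\{i\}}(i)\le p .$$
The indices in $I\setminus J$ contribute at most $p$ more. By Markov's inequality, with probability at least $e^{-d}/2$ we have both $\mathbf w\in K_G$ and $\sum_{i\in I}q_G(i)\le3p$. Averaging over the family, we find one $G$ with $\sum_{i\in I}q_G(i)\le3p$ for which $K=K_G$ contains at least a fraction $e^{-d}/2$ of the family.

Let $B=\{i\in I:q_G(i)>\Delta/(6p)\}$, so that $|B|\le18p^2/\Delta$. For $\mathbf u$ uniform on $K$, Lemma A.1 bounds the expected number of $i\in I\setminus B$ with $|\langle\mathbf u,\mathbf z_i\rangle|>2$ by
$$\sum_{i\in I\setminus B}q_G(i)^2\le\Delta/2 .$$
So the set $U\subseteq K$ on which this number is at most $\Delta$ has at least half the volume of $K$.

For $\mathbf w\in K$, the set $\mathbf w+\frac\eta2U$ lies in $\frac32K$ and fills at least a fraction $\frac12(\eta/3)^d$ of it. Hence some $\mathbf v$ belongs to these sets for at least that fraction of the members in $K$. All such members satisfy (2). Finally, $\frac14(\eta/(3e))^d\ge(\eta/33)^d$. □

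The fraction in Lemma A.2 depends on neither $N$ nor $\Delta$. This is what allows us to iterate it.

**Lemma A.3 (packing).** *Let $\beta,\eta\in(0,1)$, $k\ge1$ and $0<\Delta\le2p$. Let $\mathcal A$ be a nonempty family of subsets of $[N]$ with VC dimension at most $V$, where $V\ge1$, in which any two members differ in more than $\Delta$ elements. Suppose that for each $A\in\mathcal A$ there are $\mathbf w$ and $a_1\ge\dots\ge a_k>0$, depending on $A$, such that*

*(i) $\langle\mathbf w,\mathbf z_i\rangle\in\bigcup_ja_j[\beta,1]$ for all but at most $p$ indices $i\in[N]$;*

*(ii) $\langle\mathbf w,\mathbf z_i\rangle\notin\bigcup_ja_j[\beta-\eta,1+\eta]$ for every $i\in A$.*

*Then*
$$\ln|\mathcal A|\le kd\ln\frac{66}\eta+CV\ln\frac{4kp}\Delta .$$

*Proof.* Put $\Delta'=\Delta/(4k)$, $I_0=[N]$ and $\mathcal A_0=\mathcal A$. For $j=1,\dots,k$ we construct sets $I_j,B_j\subseteq I_{j-1}$ and a family $\mathcal A_j\subseteq\mathcal A_{j-1}$ such that, for every $A\in\mathcal A_j$:

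1. at most $p+j\Delta'$ indices of $I_j$ have margins outside $\bigcup_{l>j}a_l[\beta,1]$;
2. at most $j\Delta'$ elements of $A$ lie outside $I_j\cup B_1\cup\dots\cup B_j$.

Both properties hold for $j=0$. Suppose they hold for $j-1$. By property 1, each vector $\mathbf w/a_j$ has margins in $[-1,1]$ on all but at most $2p$ indices of $I_{j-1}$. Apply Lemma A.2 to these vectors with parameters $2p$, $\Delta'$ and $\eta/2$. We obtain $\mathbf v$, a set $B_j$ with $|B_j|\le288kp^2/\Delta$, and a subfamily $\mathcal A_j$ with $|\mathcal A_j|\ge(\eta/66)^d|\mathcal A_{j-1}|$. Set
$$I_j=\big\{i\in I_{j-1}\setminus B_j:\ \langle\mathbf v,\mathbf z_i\rangle\notin[\beta-\tfrac\eta2,1+\tfrac\eta2]\big\}.$$

Fix $A\in\mathcal A_j$. All but at most $\Delta'$ indices $i\in I_{j-1}\setminus B_j$ satisfy $|\langle\mathbf w/a_j-\mathbf v,\mathbf z_i\rangle|\le\eta/2$. Such an index is not in $I_j$ if its margin lies in $a_j[\beta,1]$. By (ii), it is in $I_j$ if it belongs to $A$. This proves both properties for $j$.

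Property 1 for $j=k$ gives $|I_k|\le2p$. Thus $T=I_k\cup B_1\cup\dots\cup B_k$ has at most $292k^2p^2/\Delta$ elements. By property 2, the traces on $T$ of distinct members of $\mathcal A_k$ differ in more than $\Delta/2$ elements. Either $|\mathcal A_k|=1$, or (F1) applies. In both cases $\ln|\mathcal A_k|\le CV\ln(4kp/\Delta)$. The claim follows from $|\mathcal A|\le(66/\eta)^{kd}|\mathcal A_k|$. □

Now fix $\mathbf z_1,\dots,\mathbf z_{2n}$. For each $i\le n$, an independent fair coin puts one of $i$ and $n+i$ into the *training half* $H$. For $A\subseteq[2n]$, let
$$X_A=|A\setminus H|-|A\cap H| .$$
The next lemma transfers the octave condition from $H$ to all $2n$ points.

**Lemma A.4.** *With probability at least $1-\delta/4$, for all $\mathbf w$, all $k\ge1$ and all $a_1,\dots,a_k>0$,*
$$\#\Big\{i\le2n:\langle\mathbf w,\mathbf z_i\rangle\notin\bigcup_ja_j[\tfrac14,\tfrac54]\Big\}\le16\,\#\Big\{i\in H:\langle\mathbf w,\mathbf z_i\rangle\notin\bigcup_ja_j[\tfrac12,1]\Big\}+C\Big(dk^3+\ln\frac1\delta\Big).$$

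*Proof.* For $l\ge0$, put $\theta_l=2^{-l-2}$ and
$$A_l=\Big\{i\le2n:\ \langle\mathbf w,\mathbf z_i\rangle\notin\bigcup_ja_j[\tfrac12-\theta_l,1+\theta_l]\Big\}.$$
These sets increase with $l$, and we must bound $|A_0|$. For an integer $t\ge0$, let $\mathcal A(k,l,t)$ consist of the sets $A_l$ arising from any $\mathbf w,a_1,\dots,a_k$ for which
$$2^t\le|A_l|<2^{t+1},\qquad|A_{l+1}|\le2|A_l| .$$
This family does not depend on $H$. Its members are a fixed Boolean combination of $2k$ affine halfspaces, so Sauer's lemma bounds its VC dimension by $Cdk\ln(2k)\le Cdk^2$.

Choose a maximal subfamily whose members differ pairwise in more than $2^{t-3}$ elements, and call it the net. With $\theta=\theta_{l+1}$, apply Lemma A.3 with scales $(1+\theta)a_j$ and
$$\beta=\frac{1/2-\theta}{1+\theta},\qquad\eta=\frac\theta{1+\theta},\qquad p=2^{t+2},\qquad\Delta=2^{t-3}.$$
It shows that the net has at most $\exp(C_1dk^3(l+1))$ members.

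For a fixed $A$, the variable $X_A$ is a sum of at most $|A|$ independent signs. Hoeffding's inequality gives $P(|A\cap H|<|A|/4)\le e^{-|A|/8}$. Call $(k,l,t)$ *large* if
$$2^t\ge C_2(l+1)\big(dk^3+\ln\tfrac1\delta\big),\qquad C_2=\max\{16C_1,256\}.$$
For a large triple, the probability that some member of the net has fewer than $2^{t-2}$ elements in $H$ is at most
$$e^{-2^t/16}\le\delta\,e^{-k-l-t-3}.$$
These probabilities sum to less than $\delta/4$. Outside this event, maximality of the net shows that for every large triple, every $A\in\mathcal A(k,l,t)$ satisfies
$$|A\cap H|\ge2^{t-2}-2^{t-3}\ge|A|/16 .$$

Now take any $\mathbf w,a_1,\dots,a_k$ with $A_0\ne\emptyset$, and choose $l$ to maximize $2^{-l}|A_l|$. Then $|A_{l+1}|\le2|A_l|$, so $A_l\in\mathcal A(k,l,t)$ for some $t$. If this triple is large, then $|A_0|\le16|A_l\cap H|$, which is at most the first term of the claimed bound. Otherwise,
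$$|A_0|\le2^{-l}|A_l|\le2C_2\,2^{-l}(l+1)\big(dk^3+\ln\tfrac1\delta\big)\le2C_2\big(dk^3+\ln\tfrac1\delta\big).\qquad\square$$

**Proof of Theorem 3.1.** We first keep the $2n$ points fixed and treat $H$ as the training set. Write
$$E(\mathbf w)=\{i\le2n:\langle\mathbf w,\mathbf z_i\rangle\le0\},\qquad\Lambda_k=dk+\ln\tfrac1\delta,\qquad r_{k,t}=2^t(r+\Lambda_k).$$
On the event of Lemma A.4, every $\mathbf w$ with $\kappa_r(\mathbf w)=k$ has the following property, for a constant $C_3\ge1$:

$(*)_k$ All but at most $C_32^kr_{k,0}$ of its $2n$ margins lie in $k$ intervals of the form $a[\frac15,1]$ with $a>0$.

Let $\mathcal E(k,t)$ consist of the empty set and all sets $E(\mathbf w)$ of size at most $r_{k,t}$ for which $\mathbf w$ satisfies $(*)_k$. This family does not depend on $H$. Give it the metric $\rho(E,E')=|E\triangle E'|^{1/2}$. Its diameter is at most $\sqrt{2r_{k,t}}$. Lemma A.3, with $\beta=1/5$, $\eta=1/10$, $V=d$, $p=C_32^kr_{k,t}$ and $\Delta=\epsilon^2$, gives
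$$\ln N(\epsilon)\le Cd\Big(k+\ln\frac{2r_{k,t}}{\epsilon^2}\Big),\qquad0<\epsilon\le\sqrt{2r_{k,t}} .$$

The increment $X_E-X_{E'}$ is a weighted sum of independent signs whose squared weights sum to at most $2|E\triangle E'|$. So (F2) applies, and the entropy integral is at most $C\sqrt{r_{k,t}\,dk}$. Take $u=k+t+\ln(16/\delta)$ and sum over $k\ge1$ and $t\ge0$. With probability at least $1-\delta/4$,
$$X_E\le C_4\sqrt{r_{k,t}(\Lambda_k+t)}\qquad\text{for all }k,t\text{ and all }E\in\mathcal E(k,t). \tag{3}$$

Suppose both events hold. Let $\mathbf w$ have at most $r$ errors in $H$, let $k=\kappa_r(\mathbf w)$, and let $t\ge0$ be least with $|E(\mathbf w)|\le r_{k,t}$. If $t\ge3$, then
$$X_{E(\mathbf w)}\ge r_{k,t}/2-2r\ge r_{k,t}/4 .$$
Together with (3) and $\Lambda_k\ge1$, this gives $2^t\le16C_4^2(1+t)$. Hence $t$ is bounded by a universal constant. We conclude that with probability at least $1-\delta/2$, every such $\mathbf w$ satisfies
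$$X_{E(\mathbf w)}\le C_5\sqrt{(r+\Lambda)\Lambda},\qquad\Lambda=\Lambda_{\kappa_r(\mathbf w)}. \tag{4}$$

Finally, let the $2n$ points be $\mathcal S$ together with an independent copy $\mathcal S'$. By exchangeability, (4) holds with probability at least $1-\delta/2$ when the training half is $\mathcal S$. Suppose $\mathcal S$ admits a $\mathbf w$ with at most $r$ training errors and
$$n\big(er_{\mathcal D}(\mathbf w)-er_{\mathcal S}(\mathbf w)\big)>1+C_5\sqrt{(r+\Lambda)\Lambda}.$$
By (F3), with conditional probability at least $1/2$ this $\mathbf w$ makes more than $n\,er_{\mathcal D}(\mathbf w)-1$ errors on $\mathcal S'$, and so violates (4). Such samples $\mathcal S$ therefore have probability at most $\delta$. Since $\Lambda\ge1$, (1) follows. □

**Proof of Corollary 3.2.** For (a), the condition defining $\kappa_r$ is automatic once $2^k(d+r)\ge n$. For (b), an interval $[a,b]\subset(0,\infty)$ is covered by $\lceil\log_2(2b/a)\rceil$ octaves. □

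**Proof of Theorem 3.3.** Put
$$b=\lfloor d/3\rfloor\ge d/5,\qquad m=\lceil k/8\rceil,\qquad\lambda=\tfrac1{16}\max\{m,r/b\},\qquad\pi=2^m\lambda/n .$$
We use $b$ blocks of three coordinates each. By the minimality of $k$, or by $d+r<n$ when $k=1$,
$$\text{any }k-1\text{ dyadic octaves leave }\nu\text{-mass greater than }2^{k-1}(d+r)/n. \tag{5}$$
In particular, since $m2^m\le2^k$,
$$b\pi\le\frac{m2^m(d+r)}{16n}<\frac18 .$$

*Assigning octaves to blocks.* We assign $m$ dyadic octaves to each block in turn. Call $O$ *available* if $\nu(O)\ge(h+1)\pi$, where $h$ is the number of blocks to which $O$ has already been assigned. At any stage, the unavailable octaves have total mass at most
$$\big(2^{(k-1)/2}d+bm\big)\pi\le2^{(k-1)/2}\,\frac{(5+m)m2^m}{16}\cdot\frac{d+r}n\le2^{k-1}\,\frac{d+r}n .$$
The last step uses $(5+m)m2^m\le16^m$ and $8(m-1)\le k-1$. By (5), at least $k$ octaves are available. List them in decreasing order and take the first, the ninth, and so on. This gives the current block octaves $[a_j,2a_j)$, $1\le j\le m$, with $a_{j+1}\le2^{-8}a_j$. In the end, each $O$ is assigned to at most $\nu(O)/\pi$ blocks.

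*The distribution.* In a given block, put $\ell_j=\sqrt{3a_j/2}$. For $\omega\in\{0,1\}^m$, define
$$x_\omega=\sum_j\omega_j\ell_j,\qquad\mathbf z_\omega=(1,x_\omega,x_\omega^2),\qquad\mathbf w_\omega=(x_\omega^2-a_m/4,\,-2x_\omega,\,1).$$
Then $\langle\mathbf w_\omega,\mathbf z_{\omega'}\rangle=(x_\omega-x_{\omega'})^2-a_m/4$, which is negative if $\omega=\omega'$. If the two strings first differ in position $j$, then $\ell_{l+1}\le\ell_l/16$ gives
$$\tfrac{14}{15}\ell_j\le|x_\omega-x_{\omega'}|\le\tfrac{16}{15}\ell_j ,$$
and the margin lies in $[a_j,2a_j)$.

Let $\mathcal W$ consist of the vectors obtained by choosing one $\mathbf w_\omega$ in each block. Give each point $\mathbf z_\omega$ of each block, padded with zeros, probability $\lambda/n$. There is one exception: if $r\le bm$, the point $\omega=0$ of each block gets probability zero. With the remaining probability, which is at least $7/8$, draw $s\sim\nu$ and let $\mathbf z$ equal $(0,0,s)$ in the first block and zero elsewhere. This point has margin $s$ for every $\mathbf w\in\mathcal W$. Finally, let $y$ be an independent uniform sign and $\mathbf x=y\mathbf z$.

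The blocks assigned to $O$ carry total probability at most $\nu(O)$. This proves (a).

For (b), we use the following consequence of (F4) and the second moment method. If each of $L$ points is sampled at most $t$ times with probability $q$, then at least one of them is sampled at most $t$ times with probability at least $Lq/(1+Lq)$.

*The case $r\le bm$.* Here $\lambda=m/16$. Each of the $2^m-1$ points of positive probability in a block is absent from the sample with probability at least $e^{-2\lambda}$. Since $(2^m-1)e^{-m/8}\ge1/2$, a block contains such an absent point with probability at least $1/3$. Hence, with probability at least $1/5$, at least $b/6$ blocks do. Choose an absent point in those blocks and $\omega=0$ in the others. The resulting $\mathbf w$ has no training errors, and
$$er_{\mathcal D}(\mathbf w)\ge\frac{b\lambda}{6n}\ge\frac{c\,dk}n .$$
As $r\le dk$, this proves (b).

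*The case $r>bm$.* Here $\lambda=r/(16b)>m/16$. In each block choose a least frequently sampled point. For one block, let $N_\omega$ be the sample counts and $Y=\max_\omega(\lambda-N_\omega)$. We claim that
$$EY\ge c\sqrt{\lambda m},\qquad EY_+^2\le C\lambda m. \tag{6}$$
The second inequality follows from the Chernoff bound $P(Y>t)\le2^me^{-t^2/(2\lambda)}$.

For the first, suppose $m\ge256$, and apply (F3) with $\epsilon^2\lambda=m/64$. Each point has $\lambda-N_\omega\ge\sqrt{\lambda m}/8$ with probability at least $e^{-9m/64}\ge2^{-m}$. So $Y\ge\sqrt{\lambda m}/8$ with probability at least $1/2$. Also $EY_-\le E(N_0-\lambda)_+\le\sqrt\lambda/2$. Therefore $EY\ge\sqrt{\lambda m}/32$.

If $m<256$, let $X$ be the difference of two of the counts. Then $EX^2=2\lambda$ and $EX^4\le2\lambda+12\lambda^2\le44\lambda^2$. Hölder's inequality gives
$$EY\ge\tfrac12E|X|\ge\tfrac12(EX^2)^{3/2}(EX^4)^{-1/2}\ge c\sqrt\lambda .$$
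This proves (6).

Let $Z$ be the sum of the variables $Y$ over the blocks. Then $EZ\ge cb\sqrt{\lambda m}$ and $EZ_+^2\le Cb^2\lambda m$. By the Cauchy–Schwarz inequality,
$$P(Z\ge EZ/2)\ge\frac{(EZ)^2}{4EZ_+^2}\ge c .$$
On this event the chosen classifier makes $b\lambda-Z\le r$ training errors, and
$$n\big(er_{\mathcal D}(\mathbf w)-er_{\mathcal S}(\mathbf w)\big)=Z\ge c\sqrt{rbm}.$$
Since $r>bm\ge dk/40$, this proves (b). □

**Proof of Corollary 3.4.** Apply Corollary 3.2(b) in $\mathbb R^{d+1}$ to $\mathbf z=(\mathbf x,1)$. For $t>\max_i|\langle\mathbf w,\mathbf x_i\rangle|$, the two vectors $(\pm\mathbf w,(1+\epsilon)t)$ have all training margins in $[\epsilon t,3t]$. Their errors sum to $P(|\langle\mathbf w,\mathbf x\rangle|\ge(1+\epsilon)t)$. Let $t$ decrease to the maximum. □

**Proof of Theorem 3.5.** Let $h=\sqrt{2\ln(4n/(d+r))}>1$. For fixed $\mathbf v\in\mathbb R^d$, the map
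$$\mathbf z\mapsto\frac{\mathbf z}{\max\{|\langle\mathbf v,\mathbf z\rangle|,\,2h\}}$$
preserves the sign of every margin. Let $U(\mathcal S,\mathbf v)$ be the infimum of those $u>0$ for which the conclusion of Theorem 3.1 holds for the transformed data, with $u$ in place of $\ln(1/\delta)$. That theorem gives $P(U>u)\le e^{-u}$, so $Ee^{U/2}\le2$.

Take the prior
$$\Pi=\sum_{\mu=1}^\infty\frac1{\mu(\mu+1)}\,\mathcal N\big(0,(1+\mu^2/d)I\big).$$
By Markov's inequality, $E_{\mathbf v\sim\Pi}\,e^{U/2}\le2/\delta$ with probability $1-\delta$. On this event, the change of measure inequality gives, for all $Q$,
$$E_{\mathbf v\sim Q}\,U\le2KL(Q\|\Pi)+2\ln\frac2\delta .$$
Given $\mathbf w$ and $\gamma$, choose $\mu=\lceil h/\gamma\rceil\le2h/\gamma$ and $Q=\mathcal N(\mu\mathbf w,I)$. The Gaussian computation of [1] yields
$$KL(Q\|\Pi)\le\frac d2\ln\Big(1+\frac{\mu^2}d\Big)+\ln\big(\mu(\mu+1)\big)\le Cd+Cd\ln\Big(1+\frac{h^2}{d\gamma^2}\Big).$$

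Under $Q$, the expected number of training examples with $|\langle\mathbf v-\mu\mathbf w,\mathbf z\rangle|>h$ is at most $ne^{-h^2/2}=(d+r)/4$. By Markov's inequality, some $\mathbf v$ has at most $d+r$ such examples and also satisfies $U\le2E_QU$. Fix this $\mathbf v$.

Consider any other training example, and put $s=\mu\langle\mathbf w,\mathbf z\rangle$. If $s>h$, the transformed margin of $\mu\mathbf w$ lies in $[1/2,2]$, a union of two octaves. If $0<s\le h$, then $\langle\mathbf w,\mathbf z\rangle\le\gamma$, and the transformed margin is exactly $\frac\mu{2h}\langle\mathbf w,\mathbf z\rangle$. Hence the octave number of $\mu\mathbf w$ on the transformed sample is at most $\kappa_{r,\gamma}(\mathbf w)+2$. The definition of $U$ and the bound on $E_QU$ complete the proof. □
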